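# On the convergence of the adaptive preconditioned Crank–Nicolson algorithm: sharp rate and limit theorems without truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive preconditioned Crank–Nicolson (ApCN) algorithm of Hu, Yao and Li samples a posterior on a Hilbert space while learning its proposal covariance. Its authors proved that the adaptation diminishes at rate $1/n$ when the posterior is truncated to a ball. We prove that the law of the chain itself converges to the posterior at rate $1/n$ in total variation, with a dimension independent constant and without truncation. We also prove a strong law of large numbers and a central limit theorem, and we identify the leading term of the bias, which shows that the rate is sharp. The admissible potentials include measurable subquadratic perturbations of convex functions with finite prior moments. No continuity is required, and the transition kernels may have no spectral gap.

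## 1 Introduction

When the unknown of an inverse problem is a function, the Bayesian posterior is a measure on an infinite dimensional space. A Markov chain Monte Carlo (MCMC) method for such a measure should remain efficient as the discretization is refined. The preconditioned Crank–Nicolson (pCN) algorithm [9] was designed for this purpose. It has a dimension independent spectral gap under Lipschitz-type conditions on the potential [10], and also for locally bounded quasiconvex potentials [13]. For a generalized pCN proposal with a fixed covariance, a spectral gap is obtained in [17] after restricting the posterior to a ball.

The ApCN algorithm of Hu, Yao and Li [12] learns the proposal variances of the leading Karhunen–Loève modes from the past samples. The main theorem of [12] says that, if the posterior is truncated to a ball, consecutive transition kernels differ by at most $\gamma/n$ in total variation. This is the diminishing adaptation condition of [16], which does not by itself imply convergence. The usual companion condition, containment, fails in infinite dimensions (Section 2.3). Moreover, without truncation the learned kernel can lack a spectral gap, even for a linear problem with Gaussian noise (Section 3.3).

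In this work we prove that the unmodified algorithm converges, at the sharp rate $1/n$, and that its averages obey a strong law and a central limit theorem. Our hypothesis covers the whole truncated setting of [12] and a large class of untruncated posteriors. The main step is a bound, uniform in time, on every $L^p$ norm of the density of the chain with respect to the posterior. It holds because accepted moves are hypercontractive, and this gain outweighs the effect of adaptation during a run of rejections, however long the run is.

We note that there is a substantial general theory of adaptive MCMC. Limit theorems and rates are proved in [2, 3, 5], and the bounded domain assumption is removed for the finite dimensional adaptive Metropolis algorithm in [19]. These works rest on drift and minorization conditions, and minorization is unavailable here. Closer to our setting, [8] proves weak convergence under a Wasserstein version of containment, and [11] bounds the mean squared error for increasingly rare adaptation under a simultaneous Wasserstein contraction. We assume neither property and allow adaptation at every step. We know of no earlier total variation rate or central limit theorem for ApCN.

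Section 2 describes the algorithm and states the results. Section 3 gives examples, and Section 4 discusses what remains open. The proofs are in the appendices.

## 2 The adaptive pCN algorithm

### 2.1 Bayesian inferences in function spaces

Let $X$ be a separable Hilbert space with prior $\mu_0=N(0,\mathcal C_0)$ and Cameron–Martin space $E$. Let $\{e_j\}$ be an orthonormal eigenbasis of $\mathcal C_0$, with summable eigenvalues $\alpha_1\ge\alpha_2\ge\dots>0$. The posterior is
$$\mu(du)=Z^{-1}e^{-\Phi(u)}\mu_0(du).$$
We allow $\Phi=+\infty$ and put $S=\{\Phi<\infty\}$. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu)$, and $\mathcal L=\bigcap_{p<\infty}L^p(\mu)$.

**Assumption 1.** We have $\Phi=\Psi+\Upsilon$, where $\Upsilon:X\to\mathbb R$ is Borel and $\Psi=\min\{\Psi_1,\dots,\Psi_I\}$. Each $\Psi_i:X\to[0,\infty]$ has closed convex sublevel sets and vanishes on some open ball $B_i$. Moreover,
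$$\int_S\big(\Psi^p+e^{p|\Upsilon|}\big)\,d\mu_0<\infty\qquad\text{for all }p\in[1,\infty).\tag{2.1}$$

### 2.2 The adaptive algorithm

Fix $\beta\in(0,1)$, $\epsilon>0$, a number $J\ge 1$ of adapted modes and a pre-run length $N'\ge0$. Put $x_j(u)=\langle u,e_j\rangle_X/\sqrt{\alpha_j}$ and $x=(x_1,\dots,x_J)$. We describe the proposal eigenvalues $\lambda_j$ of [12] by the ratios $\theta_j=\lambda_j/\alpha_j$. Thus
$$\theta\in\Theta=[\theta_{\min},1]^J,\qquad \theta_{\min}=\min\{1/2,\epsilon^2/\alpha_1\},$$
and $\theta_j=1$ for $j>J$. Let $D_\theta e_j=\sigma_je_j$, where
$$\sigma_j=(1-\beta^2\theta_j)^{1/2}\le\sigma:=(1-\beta^2\theta_{\min})^{1/2}<1.$$
The kernel $P_\theta$ on $S$ has proposal and acceptance probability
$$q_\theta(u,\cdot)=N\big(D_\theta u,(1-D_\theta^2)\mathcal C_0\big),\qquad a(u,v)=\min\{1,e^{\Phi(u)-\Phi(v)}\}.$$

Let $x^n=x(u^n)$, and let $\bar x_n$ and $V_n$ be the coordinatewise empirical mean and variance of $x^0,\dots,x^n$, both with divisor $n+1$. The algorithm draws $u^{n+1}\sim P_{\theta_n}(u^n,\cdot)$. Here $\theta_n=\mathbf 1=(1,\dots,1)$ for $n<N'$, and
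$$\theta_{n,j}=\min\{V_{n,j}+\epsilon^2/\alpha_j,\ 1\}\qquad\text{for }n\ge N'.$$
This is the ApCN algorithm, with the regularization and the cap $\lambda_j\le\alpha_j$ of [12] applied at every step.

### 2.3 Ergodicity analysis

Let $\nu_n$ be the law of $u^n$. Put $V_j^*=\operatorname{Var}_\mu(x_j)$ and $\theta^*_j=\min\{V_j^*+\epsilon^2/\alpha_j,1\}$.

**Theorem 1 (Convergence).** *Suppose that Assumption 1 holds and $\nu_0\ll\mu$.*

*(i) We have $\|\nu_n-\mu\|_{TV}\to0$. If $d\nu_0/d\mu\in\mathcal L$, then*
$$\|\nu_n-\mu\|_{TV}\le\frac{\gamma}{n}\qquad(n\ge1).$$
*The constant $\gamma$ depends only on $\mathcal C_0,\beta,\epsilon,J,N'$, the balls $B_1,\dots,B_I$, and upper bounds for the integrals (2.1) and the norms $\|d\nu_0/d\mu\|_p$.*

*(ii) If $f\in L^r(\mu)$ for some $r>1$, then $n^{-1}\sum_{i<n}f(u^i)\to\mu(f)$ almost surely. In particular, $\theta_n\to\theta^*$ almost surely.*

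*(iii) If $f\in\mathcal L$ and $\mu(f)=0$, then*
$$\frac1{\sqrt n}\sum_{i<n}f(u^i)\Longrightarrow N\Big(0,\ \|f\|_2^2+2\sum_{m\ge1}\langle f,P_{\theta^*}^mf\rangle\Big),$$
*and the series converges.*

For example, the prior conditioned on $B_1$ has a density in $\mathcal L$. Taking $\nu_0=\mu$ shows that (ii) holds from $\mu$-almost every starting point.

Part (i) cannot hold from a deterministic start when $\dim X=\infty$. After $k$ acceptances, the law of the modes $j>J$ is absolutely continuous with respect to a Gaussian with variances $(1-(1-\beta^2)^k)\alpha_j$. By the Feldman–Hájek theorem it is singular to their prior law. In particular $P_\theta^n(u,\cdot)\perp\mu$ for all $n,\theta,u$, so containment fails.

The next result identifies the bias caused by adaptation. For $j\le J$, define $Y_j=(x_j-\mu(x_j))^2-V_j^*$ if $\theta_j^*<1$, and $Y_j=0$ otherwise.

**Theorem 2 (Sharpness).** *Suppose that Assumption 1 holds, $d\nu_0/d\mu\in\mathcal L$, and $V_j^*+\epsilon^2/\alpha_j\ne1$ for all $j\le J$. Then, for every $f\in\mathcal L$,*
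$$\lim_{n\to\infty}n\big(\nu_n(f)-\mu(f)\big)=\sum_{m\ge0}\sum_{j=1}^J\big\langle Y_j,\ \partial_{\theta_j}P_\theta^mf\big\rangle\Big|_{\theta=\theta^*}.\tag{2.2}$$
*If $J=1$, $\Phi=x_1^2/2$ and $\epsilon^2<\alpha_1/2$, then $\liminf_n n\|\nu_n-\mu\|_{TV}>0$ for a nonempty open set of step sizes $\beta$.*

## 3 Examples

### 3.1 Truncated, subquadratic and convex potentials

Suppose a potential is bounded on $\{\|u\|_X\le R\}$, as it is under the standing assumptions of [12], and truncate it to that ball. Let $\Psi$ be $0$ on the ball and $\infty$ outside it. Then $\Upsilon$ is bounded on $S$, so Theorem 1 covers the setting of [12].

By Fernique's theorem, any Borel function with $|\Upsilon(u)|\le C(1+\|u\|_X^{2-\delta})$, for some $\delta\in(0,2]$, is admissible. This includes every bounded forward map with finitely many Gaussian observations, whether or not the map is continuous.

Next let $\Psi_0$ be proper, lower semicontinuous and convex, with all prior moments on its domain, and with $\Psi_0\le c$ on some open ball. Write $\Psi_0=(\Psi_0-c)_++\min\{\Psi_0,c\}$. The second term grows at most linearly, because $\Psi_0$ has a continuous affine minorant. Hence $\Psi_0$ plus any subquadratic function is admissible. Finite minima also allow multimodal posteriors with quadratic barriers.

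To see the dimension independence, let $\Pi_d$ be the projection onto the first $d$ modes. Suppose that the balls $B_i$ are centred at $0$, that $\Psi\le e^{C(1+\|u\|_X)}$ on $S$, and that $\Upsilon$ is subquadratic as above. The potentials $\Phi\circ\Pi_d$ then satisfy Assumption 1 with common bounds. If the chain starts from the prior conditioned on $B_1$, one constant $\gamma$ serves for all $d$.

### 3.2 An ODE example

In the first example of [12], one observes $\exp(-\int_0^{t_i}u)$ with Gaussian noise. On $X=L^2(0,1)$, the potential is a positive multiple of
$$\sum_i\Big(e^{-\int_0^{t_i}u}-y_i\Big)_+^2+\sum_i\Big(y_i-e^{-\int_0^{t_i}u}\Big)_+^2.$$
The first sum is convex and continuous and has all prior moments. The second is bounded. Theorem 1 therefore applies without truncation, although the potential grows exponentially and is in general nonconvex.

### 3.3 A linear problem without a spectral gap

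Take $J=1$, $\Phi=(x_1-x_2)^2$ and $\epsilon^2<2\alpha_1/5$. Then $V_1^*=3/5$, so $\theta^*<1$ and $\sigma_1\ne\sigma_2$ at $\theta^*$. If $x_1$ and $x_2$ are within $1$ of $t$, the proposed value of $x_1-x_2$ has mean $(\sigma_1-\sigma_2)t+O(1)$ and bounded variance. The acceptance rate thus tends to zero as $t\to\infty$. Testing the Dirichlet form on the indicators of these sets shows that $P_{\theta^*}$ has no spectral gap. Both theorems still apply.

## 4 Conclusions

For the potentials in Assumption 1, the ApCN algorithm samples the exact posterior. Its marginal law converges at the sharp rate $1/n$, and its averages have the asymptotic variance of the limiting kernel.

We have not treated $\epsilon=0$, and the constant $\gamma$ is not explicit. Assumption 1 does not contain every untruncated potential of polynomial growth, and we have not verified it for the untruncated Robin coefficient problem of [12].

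## Appendix A. Proof of Theorem 1

### A.1 Preliminaries

Constants $C,c>0$ may change from line to line. They depend only on the data listed in Theorem 1(i) and on the exponents under discussion.

A *weight* is a function $w:S\to[1,\infty]$ that belongs to $L^p(S,\mu_0)$ for every $p<\infty$. The letter $w$ denotes a weight that may change from line to line, does not depend on $\theta$ or on time, and has norms bounded by such constants. Products and positive powers of weights are weights. Assumption 1 gives $c\le Z\le C$ and $d\mu/d\mu_0\le w$, so weights belong to $\mathcal L$.

Put $\omega=1+|x|^2$ and $\Omega(u,v)=\omega(u)\omega(v)$. Only $J$ modes depend on $\theta$. Hence $q_\theta(u,dv)=k_\theta(u,v)q_{\mathbf 1}(u,dv)$, where $k_\theta$ is a ratio of Gaussian densities on $\mathbb R^J$. It is symmetric in $(u,v)$, and for every multi-index $\kappa$,
$$|\partial_\theta^\kappa k_\theta|\le C\,\Omega^{|\kappa|}k_\theta.\tag{A.1}$$

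We use two elementary bounds for smooth functions on the cube $\Theta$:
$$\sup_\Theta|\varphi|\le C\sum_{\kappa\in\{0,1\}^J}\int_\Theta|\partial^\kappa\varphi|\,d\theta,\tag{A.2}$$
$$\sup_\Theta\varphi\le C\Lambda^J\int_\Theta\varphi\,d\theta\qquad\text{if }\varphi>0,\ |\nabla\log\varphi|\le\Lambda,\ \Lambda\ge1.\tag{A.3}$$
The first follows from the fundamental theorem of calculus in each variable. For the second, integrate over the points within $1/\Lambda$ of a maximizer.

By (A.3), the kernel $\bar q=(\sup_\theta k_\theta)q_{\mathbf 1}$ is at most $C\Omega^J\int q_\theta\,d\theta$. Since $q_\theta$ preserves $\mu_0$, the kernel $\bar q$ preserves $\bigcap_pL^p(\mu_0)$. Since $P_\theta$ preserves $\mu$, each kernel $\Omega^ka\bar q$ is bounded from $L^p(\mu)$ to $L^r(\mu)$ for $1\le r<p$. These bounds justify all differentiations under integrals below, for almost every $u$ and simultaneously for all $\theta$. They also give $\nu_n\ll\mu$ by induction.

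Define the acceptance rates $A_\theta(u)=\int a(u,v)q_\theta(u,dv)$ and $A_*=\inf_\theta A_\theta$. Define the symmetric measures
$$\eta^0_\theta(du,dv)=\mu_0(du)q_\theta(u,dv),\qquad \eta_\theta=\mu(du)a(u,v)q_\theta(u,dv)=Z^{-1}e^{-\max\{\Phi(u),\Phi(v)\}}\eta^0_\theta.$$
Both marginals of $\eta_\theta$ equal $\pi_\theta=A_\theta\mu$. With $\Delta F(u,v)=F(v)-F(u)$, the Dirichlet form is
$$\mathcal E_\theta(F)=\langle F,(1-P_\theta)F\rangle=\tfrac12\int(\Delta F)^2d\eta_\theta.$$

We need two inequalities of Borell. Gaussian isoperimetry [6] gives, for a closed ball $B\subset X$ of positive radius and the closed unit ball $B_E$ of $E$,
$$\mu_0\big(X\setminus(B+tB_E)\big)\le e^{-(t-C_B)^2/2}\qquad(t\ge C_B).\tag{A.4}$$
Reverse hypercontractivity [7] states that $\mathbb E[F(\xi)G(\xi')]\ge\|F\|_{L^{1-\sigma}}\|G\|_{L^{1-\sigma}}$ for $F,G\ge0$ and jointly Gaussian standard variables $\xi,\xi'$ with correlation in $[0,\sigma]$. It tensorizes, and so
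$$\eta_\theta^0(B\times B')\ge\big(\mu_0(B)\mu_0(B')\big)^{1/(1-\sigma)}\qquad\text{for Borel sets }B,B'.\tag{A.5}$$

### A.2 The acceptance rate

Let $a^\Psi$, $A^\Psi_\theta$ and $A_*^\Psi$ be defined with $\Psi$ in place of $\Phi$.

**Lemma 1.** *There is $b>1$ such that $1/A_*$ belongs to $L^b(S,\mu_0)$ and to $L^b(\mu)$. Moreover, $A^\Psi_\theta\le wA_\theta$ and $|\nabla_\theta\log A_\theta|\le w$.*

*Proof.* Choose $z_i\in E$ and $\delta>0$ so that $B_i$ contains the closed ball of radius $2\delta/(1-\sigma)$ about $z_i$. Given $u\in S$, take $i$ with $\Psi(u)=\Psi_i(u)$. By convexity of the sublevel sets, $a^\Psi(u,v)=1$ whenever $v$ is within $2\delta$ of $\sigma u+(1-\sigma)z_i$.

Take $h\in E$ with $\|u-h\|_X\le\delta$, and put $z=(\sigma-D_\theta)h+(1-\sigma)z_i$. The proposal $v=D_\theta u+\xi$ satisfies the preceding condition if $\|\xi-z\|_X\le\delta$. Since
$$\frac{(\sigma-\sigma_j)^2}{1-\sigma_j^2}\le\sigma^2,\qquad\frac{(1-\sigma)^2}{1-\sigma_j^2}\le1,$$
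the Cameron–Martin norm of $z$ for the law of $\xi$ is at most $\sigma\|h\|_E+\|z_i\|_E$. Also $\mathbb P(\|\xi\|_X\le\delta)\ge\mu_0(\|\cdot\|_X\le\delta)>0$. The Cameron–Martin formula and the symmetry of the ball give
$$A_*^\Psi(u)\ge c\,e^{-(\sigma N(u)+C)^2/2},\qquad N(u)=\inf\{\|h\|_E:\|u-h\|_X\le\delta\}.$$
By (A.4), $1/A_*^\Psi\in L^b(S,\mu_0)$ for every $b<\sigma^{-2}$.

For any weight $w$ and $p\ge1$, Jensen's inequality gives
$$\Big(\sup_\theta\frac1{A^\Psi_\theta(u)}\int w(v)a^\Psi(u,v)q_\theta(u,dv)\Big)^p\le\frac{\bar q(w^p1_S)(u)}{A^\Psi_*(u)}.\tag{A.6}$$
The right side is integrable on $S$ by Hölder's inequality, so the supremum is a weight. We have $a\ge a^\Psi e^{-|\Upsilon(u)|-|\Upsilon(v)|}$. Jensen's inequality for $t\mapsto1/t$, together with (A.6) for the weight $e^{|\Upsilon|}$, now gives $A_\theta\ge A_\theta^\Psi/w$. The integrability of $1/A_*$ follows by Hölder's inequality.

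Consequently the argument of (A.6) also applies to $a$ in place of $a^\Psi$. With the weight $\omega$ and (A.1), it gives $|\nabla A_\theta|\le wA_\theta$. ∎

### A.3 Hypercontractivity of accepted moves

**Lemma 2.** *Let $L,L'\subset X$ be closed convex sets of positive prior measure. Let $\eta$ be $\eta_\theta^0$ conditioned on $L\times L'$, with marginals $\eta_1,\eta_2$. For $F,G\ge0$,*
$$\int F(u)G(v)\,d\eta\le\|F\|_{L^{1+\sigma}(\eta_1)}\|G\|_{L^{1+\sigma}(\eta_2)}.$$

In finite dimensions this is the dual form of a two-block case of the entropy inequality of Ascolani, Lavenant and Zanella [4]. We include their transport argument for completeness.

*Proof.* First let $\log F$ and $\log G$ be smooth functions of the first $d$ modes, bounded and with bounded gradients. Replace $1_L(u)$ by
$$\exp\big(k-k\sqrt{1+\operatorname{dist}(\Pi_du,L)^2}\big),$$
and do the same for $L'$. Use the coordinates $y_j=x_j(u)/\sqrt{1-\sigma_j^2}$ and $z_j=x_j(v)/\sqrt{1-\sigma_j^2}$, for $j\le d$. The normalized measure, still denoted by $\eta$, has density $e^{-U}$, where
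$$U=U_0(y,z)+U_1(y)+U_2(z),\qquad U_0=\tfrac12|y|^2+\tfrac12|z|^2-\sum_j\sigma_jy_jz_j.$$
The functions $U_1,U_2$ are convex, Lipschitz and $C^1$.

Let $\zeta$ be the probability measure proportional to $FG\eta$. Let $T=(T^y,T^z)$ be the Knothe–Rosenblatt map from $\zeta$ to $\eta$, a triangular $C^1$ diffeomorphism with positive diagonal derivatives. With $\tau=1-\sigma$, define the triangular diffeomorphisms
$$R_1=((1-\tau)y+\tau T^y,\ z),\qquad R_2=(y,\ (1-\tau)z+\tau T^z).$$
Concavity of the logarithm gives $\log\det\nabla R_1+\log\det\nabla R_2\ge\tau\log\det\nabla T$. We also have
$$U\circ R_1+U\circ R_2\le(2-\tau)U+\tau\,U\circ T.$$
For $U_1$ and $U_2$ this is convexity. For $U_0$, put $h=T-\mathrm{id}$. The left side equals $2U_0+\tau\nabla U_0\cdot h+\tau^2|h|^2/2$, while $U_0\circ T\ge U_0+\nabla U_0\cdot h+\tau|h|^2/2$.

The relative entropy of a push-forward is
$$\mathrm{KL}(R_\#\zeta|\eta)=\int(\log\zeta+U\circ R-\log\det\nabla R)\,d\zeta,$$
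and the integrand vanishes for $R=T$. Each of $R_1,R_2$ preserves one marginal of $\zeta$. Therefore
$$\mathrm{KL}(\zeta_1|\eta_1)+\mathrm{KL}(\zeta_2|\eta_2)\le\sum_{i=1}^2\mathrm{KL}(R_{i\#}\zeta|\eta)\le(1+\sigma)\,\mathrm{KL}(\zeta|\eta).$$
Insert this in the identity $\log\int FG\,d\eta=\int\log(FG)\,d\zeta-\mathrm{KL}(\zeta|\eta)$. The Gibbs variational inequality for each marginal then gives the claim in the smooth setting.

Now let $d\to\infty$ and then $k\to\infty$, using dominated convergence. Bounded almost everywhere approximation, followed by monotone limits, extends the inequality to all $F,G\ge0$. ∎

**Lemma 3.** *Let $p,p'\in(1,\infty)$ be conjugate. There is $r<\infty$ such that, for all nonnegative $\varphi,\psi,F,G$ on $S$,*
$$\int(\varphi F)(u)\,(\psi G)(v)\,d\eta_\theta\le C\|\varphi\|_{L^r(S,\mu_0)}\|\psi\|_{L^r(S,\mu_0)}\|F\|_{L^p(\pi_\theta)}\|G\|_{L^{p'}(\pi_\theta)}.$$

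*Proof.* The bilinear form in Lemma 2 also has norm at most one for the exponents $(1,\infty)$ and $(\infty,1)$. By Riesz–Thorin interpolation, it has norm at most one for some pair $(p_1,p_2)$ with $p_1<p$ and $p_2<p'$, depending only on $p$ and $\sigma$.

For $t\ge0$, let $\eta^t$ be the unnormalized restriction of $\eta^0_\theta$ to $\{\Psi\le t\}^2$, and let $\pi^t\le1_S\mu_0$ be its marginal. This set is covered by the $I^2$ rectangles $\{\Psi_i\le t\}\times\{\Psi_j\le t\}$. Each contains $B_i\times B_j$, and so has mass at least $c$ by (A.5). The marginals of the restriction to each rectangle are at most $\pi^t$. Summing over rectangles and using Hölder's inequality, we get
$$\begin{aligned}\int(\varphi F)(u)(\psi G)(v)\,d\eta^t&\le C\|\varphi F\|_{L^{p_1}(\pi^t)}\|\psi G\|_{L^{p_2}(\pi^t)}\\&\le C\|\varphi\|_{L^r(S,\mu_0)}\|\psi\|_{L^r(S,\mu_0)}\|F\|_{L^p(\pi^t)}\|G\|_{L^{p'}(\pi^t)}.\end{aligned}$$

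Integrate against $e^{-t}dt$ and apply Hölder's inequality in $t$. This proves the assertion for
$$\eta^\Psi=\int_0^\infty e^{-t}\eta^t\,dt=e^{-\max\{\Psi(u),\Psi(v)\}}\eta^0_\theta$$
and its marginal $\pi^\Psi=A^\Psi_\theta e^{-\Psi}\mu_0$.

Finally, there is a weight with $\eta_\theta\le w(u)w(v)\eta^\Psi$ and, by Lemma 1, $\pi^\Psi\le w\pi_\theta$. Apply the assertion for $\eta^\Psi$ to $w^2\varphi,\ w^2\psi,\ F/w,\ G/w$, and double $r$. ∎

**Lemma 4.** *There is $r_0\in(1,2)$ such that $\|F-\mu(F)\|_{r_0}\le C\mathcal E_\theta(F)^{1/2}$ for all $F\in L^2(\mu)$.*

*Proof.* Let $B,B'$ partition $S$. We claim that
$$\eta_\theta(B\times B')\ge c\min\{\pi_\theta(B),\pi_\theta(B')\}.\tag{A.7}$$
Lemma 3 gives $\eta_\theta(B\times B)\le C\mu_0(B)^{1/r}\pi_\theta(B)$. This is at most $\pi_\theta(B)/2$ when $\mu_0(B)\le c_0$, for a small constant $c_0$. So (A.7) holds if either set has prior measure at most $c_0$.

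Otherwise, choose a constant $t$ with $\mu_0(t<\Phi<\infty)\le c_0/2$. Applying (A.5) to the parts of $B$ and $B'$ in $\{\Phi\le t\}$ gives $\eta_\theta(B\times B')\ge c$. This proves (A.7).

By Cheeger's inequality for reversible kernels [14], (A.7) implies $\int(F-\bar F)^2d\pi_\theta\le C\mathcal E_\theta(F)$, where $\bar F$ is the $\pi_\theta$-average of $F$. With $1/r_0=1/2+1/(2b)$, Hölder's inequality gives
$$\|F-\mu(F)\|_{r_0}\le2\|F-\bar F\|_{r_0}\le2\|1/A_*\|_b^{1/2}\,\|F-\bar F\|_{L^2(\pi_\theta)}.\qquad∎$$

### A.4 Stability of the adaptive chain

Coordinatewise, the empirical variance satisfies
$$(i+1)(V_i-V_{i-1})=\tfrac{i}{i+1}(x^i-\bar x_{i-1})^2-V_{i-1}\qquad(i\ge1).\tag{A.8}$$
If $V_{i-1,j}\ge2$, then $\theta_{i-1,j}=\theta_{i,j}=1$. Absorbing the switch at time $N'$ into the constant, we obtain
$$|\theta_i-\theta_{i-1}|\le\frac{C\,\omega(u^i)(1+|\bar x_{i-1}|^2)}{i+1}.\tag{A.9}$$

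**Proposition 5.** *If $d\nu_0/d\mu\in\mathcal L$, then $\sup_n\|d\nu_n/d\mu\|_p\le C$ for every $p<\infty$.*

*Proof.* Fix $p>3$, its conjugate $p'$, and an integer $K\ge1$. Constants and weights will not depend on $K$. Put $\ell(t)=1+\log t$ and
$$\mathcal G_t=\{|x^i|\le K\ell(i+1)\text{ for all }i<t\}.$$
Let $\mathcal A_t$ be the event that $u^t$ results from an acceptance, with $\mathcal A_0$ the sure event. Put $h_0=d\nu_0/d\mu$, and for $t\ge1$ define $h_t\ge0$ by
$$\int h_tF\,d\mu=\mathbb E\big[1_{\mathcal G_t\cap\mathcal A_t}\,A_{\theta_{t-1}}(u^t)^{-1/p'}F(u^t)\big]\qquad(F\ge0).$$
Note that $\int h_tA_*\,d\mu\le1$.

*Step 1: a run of rejections.* Condition on the history up to time $s$, on the event $\mathcal G_s\cap\mathcal A_s$, and write $u=u^s$. For $i\ge s-1$, let $\vartheta_i$ be the value that $\theta_i$ takes if all further proposals are rejected. Put $a_i=A_{\vartheta_i}(u)$, with the convention $a_{-1}=1$ when $s=0$. The probability of no further acceptance up to time $t\ge s$ is
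$$\rho_{s,t}=\prod_{i=s}^{t-1}(1-a_i).$$
With $d=t-s+1$, we claim that
$$a_{s-1}^{1/p'}a_t^{1/p}\rho_{s,t}\le K^2w(u)\chi_{s,t},\qquad\chi_{s,t}=\frac1{\ell(d)^2\,\min\{d,s+1\}^{1/p'}\,d^{1/p}}.\tag{A.10}$$

During the run, the empirical means are convex combinations of $x^0,\dots,x^{s-1}$ and $x(u)$. Thus (A.9) and Lemma 1 give
$$|\log a_i-\log a_{i-1}|\le\frac{\Lambda}{i+1}\quad(i\ge\max\{s,1\}),\qquad\Lambda=K^2\ell(s+1)^2w(u).$$
If $s\ge1$, it follows that $a_{s-1+j}\ge a_{s-1}/e$ for $0\le j\le\min\{d,(s+1)/\Lambda\}$. For every $s$, it follows that $a_{t-j}\ge a_t/e$ for $0\le j\le\min\{d,(t+1)/(2\Lambda)\}$. Hence $T=\sum_{i=s-1}^ta_i$ satisfies
$$T\ge c\,a_{s-1}\min\{d,(s+1)/\Lambda\},\qquad T\ge c\,a_t\min\{d,(t+1)/\Lambda\}.$$
The first bound is trivial when $s=0$.

We have $y/\ell(y)^2\ge c\,z/\ell(z)^2$ for $y\ge z\ge1$. Since $d\le t+1$ and $s\le t$, the two bounds give
$$a_{s-1}\le\frac{K^2w(u)\ell(d)^2\,T}{\min\{d,s+1\}},\qquad a_t\le\frac{K^2w(u)\ell(d)^2\,T}{d}.$$
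Also $\rho_{s,t}\le e^{2-T}$ and $T\ge dA_*(u)$. The function $\ell(1/A_*)$ is a weight by Lemma 1, and $\ell(d)\le\ell(1/A_*)+dA_*$. Therefore
$$T\rho_{s,t}\le Ce^{-dA_*(u)/2}\le w(u)\ell(d)^{-4}.$$
This proves (A.10).

We also have
$$\sup_t\sum_{s=0}^t\chi_{s,t}\le C.\tag{A.11}$$
Indeed, the terms with $d\le s+1$ contribute at most $\sum_d1/(d\,\ell(d)^2)$. In the other terms $d>(t+1)/2$, so they contribute at most $C(t+1)^{-1/p}\sum_{s\le t}(s+1)^{-1/p'}\le C$.

*Step 2: a renewal inequality.* Put $H_t=\sum_{s\le t}\chi_{s,t}h_s$. Decompose according to the last $s\le t$ for which $\mathcal A_s$ occurs, and use $\mathcal G_{t+1}\subset\mathcal G_s$. For $F\ge0$ this gives
$$\int h_{t+1}F\,d\mu\le\sum_{s\le t}\mathbb E\Big[1_{\mathcal G_s\cap\mathcal A_s}\,\rho_{s,t}\int\frac{F(v)}{A_{\vartheta_t}(v)^{1/p'}}\,a(u^s,v)\,q_{\vartheta_t}(u^s,dv)\Big].$$
Bound $\rho_{s,t}$ by (A.10). To remove the random parameter $\vartheta_t$, apply (A.3) to
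$$\theta\mapsto A_\theta(u)^{-1/p}\,k_\theta(u,v)\,A_\theta(v)^{-1/p'},$$
whose logarithmic gradient is at most $w(u)w(v)$. The remaining factor $a_{s-1}^{-1/p'}$ is the one in the definition of $h_s$. We obtain
$$\int h_{t+1}F\,d\mu\le K^2\int_\Theta\int w(u)\frac{H_t(u)}{A_\theta(u)^{1/p}}\;w(v)\frac{F(v)}{A_\theta(v)^{1/p'}}\,d\eta_\theta\,d\theta.$$

Now $\|H_tA_\theta^{-1/p}\|_{L^p(\pi_\theta)}=\|H_t\|_p$ and $\|FA_\theta^{-1/p'}\|_{L^{p'}(\pi_\theta)}=\|F\|_{p'}$ for every $\theta$. Split $H_t$ according to the set $B=S\cap\{H_t>e^K\}$. Lemma 3 and duality give
$$\|h_{t+1}\|_p\le CK^2\big(e^K+\mu_0(B)^{1/(2r)}\|H_t\|_p\big).\tag{A.12}$$

By (A.11), $\int H_tA_*\,d\mu\le C$. By (2.1) and Lemma 1, $-\log(A_*\,d\mu/d\mu_0)\le w$ on $S$. Hence
$$\mu_0(B)\le\mu_0(S\cap\{w>K/2\})+e^{K/2}\int_BA_*\,d\mu\le\mu_0(S\cap\{w>K/2\})+Ce^{-K/2}.$$
This decays faster than every power of $K$, uniformly in $t$. So there is a constant $K_0$ such that, for $K\ge K_0$, (A.11) and (A.12) give
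$$\|h_{t+1}\|_p\le CK^2e^K+\tfrac12\max_{s\le t}\|h_s\|_p.$$
By induction, $\sup_t\|h_t\|_p\le CK^2e^K$.

*Step 3: removing the localization.* Let $f_t^K$ be the $\mu$-density of $\mathbb P(\mathcal G_t,\ u^t\in\cdot)$. The same decomposition and (A.10) give $f_t^K\le K^2wA_*^{-1/p}H_t$. By Hölder's inequality and Lemma 1, $\|f_t^K\|_{p/3}\le Ce^{2K}$. Since $p>3$ was arbitrary, a bound of this form holds in every $L^p(\mu)$ for sufficiently large $K$.

We have $\mu(|x|>y)\le Ce^{-cy^2}$. The Cauchy–Schwarz inequality thus gives
$$\mathbb P(\mathcal G_t^c)\le\sum_{i\ge0}\|f_i^K\|_2\;\mu\big(|x|>K\ell(i+1)\big)^{1/2}\le Ce^{-cK^2}.$$
The nonnegative difference $f_t^{K+1}-f_t^K$ therefore has $L^1$ norm at most $Ce^{-cK^2}$ and $L^{2p}$ norm at most $Ce^{2K}$. By interpolation, its $L^p$ norms are summable in $K$, uniformly in $t$. Since $f_t^K\uparrow d\nu_t/d\mu$, the proposition follows. ∎

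Under the same hypothesis, Hölder's inequality gives
$$\sup_i\|G(u^i)\|_{L^r(\mathbb P)}\le C\|G\|_p\qquad(1\le r<p).\tag{A.13}$$
Combining this with (A.9) and Minkowski's inequality for $\bar x_{i-1}$, we get
$$\|\theta_i-\theta_{i-1}\|_{L^p(\mathbb P)}\le C/i\qquad(p<\infty).\tag{A.14}$$

### A.5 Decay of the fixed kernels and their derivatives

Let $f\in\mathcal L$ with $\mu(f)=0$, and put $F_m(\theta,u)=P_\theta^mf(u)$. The symbol $\|f\|_*$ stands for $\|f\|_p$ with a finite $p$ that is independent of $f$ and $m$ and may increase from line to line.

For $\kappa\ne0$,
$$(\partial^\kappa P_\theta)F(u)=\int\Delta F(u,v)\,\frac{\partial^\kappa k_\theta}{k_\theta}(u,v)\,a(u,v)\,q_\theta(u,dv).\tag{A.15}$$
This operator is bounded from $L^p(\mu)$ to $L^r(\mu)$ for $1\le r<p$, and $P_\theta$ is a contraction on every $L^p(\mu)$. The product rule expresses $\partial^\kappa P_\theta^m$ as a sum of at most $m^{|\kappa|}$ products, each with at most $|\kappa|$ differentiated factors. Thus
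$$\|\partial^\kappa F_m\|_p\le C(m+1)^{|\kappa|}\|f\|_*.\tag{A.16}$$
For $0<\delta<1$, $1/r=1/2-\delta/8$ and $k\ge0$, Hölder's inequality also gives
$$\|\Omega^k\Delta F\|_{L^r(\eta_\theta)}\le C\,\mathcal E_\theta(F)^{(1-\delta)/2}\|F\|_4^\delta.\tag{A.17}$$

**Lemma 6.** *For every multi-index $\kappa$ there is $c>0$ such that*
$$\mathcal E_\theta(\partial^\kappa F_m)^{1/2}\le C(m+1)^{-1-c}\|f\|_*.$$

*Proof.* We drop the subscript $\theta$. The proposal is a positive semidefinite operator on $L^2(\mu_0)$, because every $\sigma_j\ge0$. As in [18], the identity
$$e^{-\max\{\Phi(u),\Phi(v)\}}=\int_{\mathbb R}e^{-t}1_{\{\Phi(u)\le t\}}1_{\{\Phi(v)\le t\}}\,dt$$
shows that $P$ is positive semidefinite too. Its spectrum therefore lies in $[0,1]$.

Since $(1-y)y^j\le1/(j+1)$ on $[0,1]$, the spectral theorem gives $\mathcal E(P^jF)\le\|F\|_2^2/(j+1)$. It also gives the implication
$$|\langle R,G\rangle|\le\Lambda\,\mathcal E(G)^{1/2}\ \text{ for all }G\in L^2(\mu)\quad\Longrightarrow\quad\mathcal E(P^jR)^{1/2}\le\frac{\Lambda}{j+1},\tag{A.18}$$
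as one sees by taking $G=(1-P)P^{2j}R$.

For $\kappa=0$ we use a Nash-type interpolation (compare [15]). By Lemma 4, the operator $P^m-\mu$ has norm at most $Cm^{-1/2}$ from $L^2$ to $L^{r_0}$. By symmetry, the same bound holds from $L^{r_0'}$ to $L^2$. Hence $\|P^{2m}f\|_{r_0}\le Cm^{-1}\|f\|_{r_0'}$.

Choose $p>r_0'$ and define $\tau$ by $1/2=\tau/r_0+(1-\tau)/p$. Then $\tau>1/2$, and interpolation gives $\|P^{2m}f\|_2\le Cm^{-\tau}\|f\|_p$. Thus $\mathcal E(P^{3m}f)^{1/2}\le Cm^{-1/2-\tau}\|f\|_p$. As $\mathcal E(P^mf)$ is nonincreasing in $m$, this settles $\kappa=0$.

We proceed by induction on $|\kappa|$. Differentiating $F_{m+1}=PF_m$ gives
$$\partial^\kappa F_m=\sum_{j=1}^mP^{m-j}R_j,\qquad R_j=\sum_{0\ne\iota\le\kappa}\binom\kappa\iota(\partial^\iota P)\,\partial^{\kappa-\iota}F_{j-1}.$$
By (A.15) and symmetry,
$$\langle(\partial^\iota P)F,G\rangle=-\tfrac12\int\Delta F\,\Delta G\,\frac{\partial^\iota k}{k}\,d\eta.$$
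In particular $\mu(R_j)=0$. Use (A.17) with small $\delta$, the induction hypothesis and (A.16). They show that $R_j$ satisfies the hypothesis of (A.18) with $\Lambda=Cj^{-1-c}\|f\|_*$. We may also apply the case $\kappa=0$ to $R_j$, since $\|R_j\|_p\le Cj^{|\kappa|}\|f\|_*$. Together these give
$$\mathcal E(P^{m-j}R_j)^{1/2}\le C\|f\|_*\min\Big\{\frac{j^{|\kappa|}}{(m-j+1)^{1+c}},\ \frac{j^{-1-c}}{m-j+1}\Big\}.$$

Choose $\delta'\in(0,1)$ with $\delta'(|\kappa|+1)<c$. Use the first bound for $j\le m^{\delta'}$ and the second for larger $j$. The sum over $j$ is at most
$$C\|f\|_*\big(m^{-1-c+\delta'(|\kappa|+1)}+m^{-1-c\delta'}+m^{-1-c}\ell(m)\big).$$
Since $\mathcal E^{1/2}$ is a seminorm, this completes the induction, with a smaller $c$. ∎

Every $\partial^\kappa F_m$ has mean zero. Lemmas 4 and 6 and (A.2) therefore give
$$\Big\|\sup_\theta\big(|F_m|+|\nabla_\theta F_m|\big)\Big\|_{r_0}\le C(m+1)^{-1-c}\|f\|_*.\tag{A.19}$$
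For almost every $u$, the function $g_\theta=\sum_{m\ge0}F_m(\theta,\cdot)$ is thus $C^1$ in $\theta$ and solves the Poisson equation $g_\theta-P_\theta g_\theta=f$ for all $\theta$.

We need one more maximal estimate. Take $r>2$ as in (A.17), with $\delta$ small, and apply (A.2) to $\theta\mapsto k_\theta^{1/r}\Delta F_m$. By (A.1), (A.16), (A.17) and Lemma 6, the supremum of its absolute value has $L^r(\eta_{\mathbf 1})$ norm at most $C(m+1)^{-1-c}\|f\|_*$. Summing over $m$ gives
$$\|W\|_r\le C\|f\|_*,\qquad W(u)^r:=\int\sup_\theta\big(k_\theta|\Delta g_\theta|^r\big)(u,v)\,a(u,v)\,q_{\mathbf 1}(u,dv).\tag{A.20}$$

### A.6 Completion of the proof

Assume first that $d\nu_0/d\mu\in\mathcal L$.

*Part (i).* The transition rule gives $\mathbb E F_{m}(\theta_{i-1},u^i)=\mathbb E F_{m+1}(\theta_{i-1},u^{i-1})$. With $k=\lfloor n/2\rfloor$, telescoping yields
$$\mathbb Ef(u^n)=\mathbb EF_{n-k}(\theta_k,u^k)+\sum_{i=k+1}^n\mathbb E\big[F_{n-i}(\theta_i,u^i)-F_{n-i}(\theta_{i-1},u^i)\big].\tag{A.21}$$
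By (A.13), (A.14), (A.19) and Hölder's inequality,
$$|\nu_n(f)|\le C\|f\|_*\Big(n^{-1-c}+\sum_{i=k+1}^n\frac{1}{i\,(n-i+1)^{1+c}}\Big)\le\frac{C\|f\|_*}{n}.\tag{A.22}$$
Taking the supremum over centred indicator functions proves the rate.

*Part (ii).* We use the martingale decomposition of Andrieu and Moulines [3]. The variables $M_i=g_{\theta_i}(u^{i+1})-g_{\theta_i}(u^i)+f(u^i)$ are martingale differences, and
$$\sum_{i<n}f(u^i)=\sum_{i<n}M_i+g_{\theta_0}(u^0)-g_{\theta_n}(u^n)+\sum_{i=1}^n\big(g_{\theta_i}(u^i)-g_{\theta_{i-1}}(u^i)\big).\tag{A.23}$$
By (A.13), (A.14) and (A.19), the terms after the martingale have total $L^1(\mathbb P)$ norm at most $C\ell(n)\|f\|_*$. By (A.13) and (A.20),
$$\sup_i\|M_i\|_{L^{r_1}(\mathbb P)}\le C\|f\|_*\qquad(2<r_1<r).\tag{A.24}$$
Hence every bounded $G$ satisfies
$$\mathbb E\Big|\frac1n\sum_{i<n}G(u^i)-\mu(G)\Big|\le Cn^{-1/2}\|G\|_\infty.$$

Now let $0\le G\in L^p(\mu)$ with $p>1$. Apply this bound to $\min\{G,n^{1/4}\}$. By (A.13), the remainder contributes at most $C\|G1_{\{G>n^{1/4}\}}\|_{(1+p)/2}$. The mean absolute error for $G$ is therefore $O(n^{-c})$.

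The Borel–Cantelli lemma gives almost sure convergence along $n=\lfloor\tau^k\rfloor$ for every rational $\tau>1$. The partial sums are nondecreasing, so letting $\tau\downarrow1$ gives convergence along all $n$. Splitting into positive and negative parts proves the strong law. Applying it to $x_j$ and $x_j^2$ gives $\theta_n\to\theta^*$.

*Part (iii).* The conditional variance of $M_i$ is $\Gamma_{\theta_i}(u^i)$, where
$$\Gamma_\theta(u)=\int(\Delta g_\theta)^2a(u,v)q_\theta(u,dv)-f(u)^2.$$
By (A.20), $0\le\Gamma_\theta\le W^2\in L^{r/2}(\mu)$. By dominated convergence, $\Gamma_\theta(u)$ is continuous in $\theta$ for almost every $u$. Therefore
$$o_\delta=\sup_{|\theta-\theta^*|\le\delta}|\Gamma_\theta-\Gamma_{\theta^*}|$$
tends to zero in $L^{r/2}(\mu)$ as $\delta\downarrow0$. By (A.13),
$$\mathbb E|\Gamma_{\theta_i}(u^i)-\Gamma_{\theta^*}(u^i)|\le C\|o_\delta\|_{r/2}+\mathbb E\big[W(u^i)^2;\ |\theta_i-\theta^*|>\delta\big].$$
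The last term tends to zero by (ii) and uniform integrability. Applying (ii) to $\Gamma_{\theta^*}$, we conclude that $n^{-1}\sum_{i<n}\Gamma_{\theta_i}(u^i)$ converges in probability to
$$\mu(\Gamma_{\theta^*})=\int(\Delta g_{\theta^*})^2d\eta_{\theta^*}-\|f\|_2^2=2\sum_{m\ge0}\langle f,P^m_{\theta^*}f\rangle-\|f\|_2^2.$$
The last equality follows from the spectral theorem applied to the partial sums of $g_{\theta^*}$, and the series converges by (A.19). Lyapunov's condition follows from (A.24). The martingale central limit theorem and (A.23) now prove (iii).

Finally, let $\nu_0\ll\mu$ be arbitrary. It is a total variation limit of laws with bounded densities. The corresponding laws of the entire trajectory also converge in total variation. Parts (ii) and (iii) and the first assertion of (i) therefore carry over. ∎

## Appendix B. Proof of Theorem 2

First-order biases have been computed for constant step stochastic approximation in [1]. Here the formula follows from (A.21).

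We may assume that $\mu(f)=0$. Multiply (A.21) by $n$ and index its sum by $m=n-i$. As in (A.22), the first term tends to zero, and the $m$-th summand is bounded by $C(m+1)^{-1-c}\|f\|_*$. It suffices to find the limit for fixed $m$.

By Theorem 1(ii) and the nondegeneracy hypothesis, almost surely each cap is eventually either always active or always inactive. The variables $x^i$ are tight, so (A.8) gives $n(\theta_i-\theta_{i-1})-Y(u^i)\to0$ in probability. The function $\nabla F_m$ is continuous in $\theta$ and dominated as in (A.19). The argument used for $\Gamma_\theta$ thus shows that
$$n\big[F_m(\theta_i,u^i)-F_m(\theta_{i-1},u^i)\big]-Y(u^i)\cdot\nabla F_m(\theta^*,u^i)\longrightarrow0$$
in probability. By (A.13), (A.14) and (A.19), these variables are bounded in $L^p(\mathbb P)$ for some $p>1$, so the convergence holds in mean. Finally, $Y\cdot\nabla F_m(\theta^*,\cdot)\in\mathcal L$, and its $\nu_i$-integral tends to its $\mu$-integral by (A.22). This proves (2.2).

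In the stated example, $V_1^*=1/2$, $Y=x_1^2-1/2$ and $\theta^*=1/2+\epsilon^2/\alpha_1<1$. Under $P_\theta$, the coordinate $x_1$ is itself a Markov chain, whose kernel depends only on $z=\beta^2\theta$. Put
$$\Sigma(z)=\sum_{m\ge0}\langle Y,P_\theta^mY\rangle.$$
Applying (A.19) for each $\beta\in(0,1)$ shows that $\Sigma$ is $C^1$ on $(0,1)$. For $f=Y$, the right side of (2.2) equals $\beta^2\Sigma'(\beta^2\theta^*)$.

The spectral theorem and the Cauchy–Schwarz inequality give $\Sigma(z)\ge\|Y\|_2^4/\mathcal E_\theta(Y)$. As $z\downarrow0$, the proposed increment of $x_1$ tends to zero in every $L^p$. Hence $\mathcal E_\theta(Y)\to0$ and $\Sigma(z)\to\infty$. The open set $\{\Sigma'\ne0\}$ therefore accumulates at $0$. Since $\theta^*$ does not depend on $\beta$, the limit (2.2) for $f=Y$ is nonzero on a nonempty open set of $\beta$.

By (A.22), this limit is a linear functional of $f$ bounded by $C\|f\|_*$. It thus remains nonzero for the bounded function $f=\min\{Y,k\}$ when $k$ is large. This gives $\liminf_nn\|\nu_n-\mu\|_{TV}>0$. ∎
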